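# A Trichotomy for the Robust von Neumann Minimax Theorem under Independent Interval Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Li and Lee showed that the robust von Neumann minimax equality holds under every linear perturbation exactly when a concave-like condition is satisfied. We classify this condition for payoff matrices that are affine in independent interval parameters, each acting through a pattern from a prescribed set. For every set of rational patterns, the condition is always satisfied, or is $\Pi_2^p$-complete to decide, or is $\forall\exists\mathbb R$-complete to decide. A linear-algebraic test identifies the case. The first case occurs if and only if every pattern has constant sign or has the form $bc^T$ with $c\ge0$. In the second case, a failure always has a witnessing perturbation of polynomial size. In the third, there are failing games of size polynomial in $k$ whose rational witnesses all need $2^{\Omega(k)}$ bits. Such games also exist with a single parameter if its pattern is unrestricted. We also prove $\forall\exists\mathbb R$-completeness for ellipsoidal uncertainty.

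**Key words.** Robust von Neumann minimax theorem, concave-like functions, payoff uncertainty, complexity classification, theory of the reals.

## 1 Introduction

By von Neumann's theorem [20], the order of play does not affect the value of a matrix game in mixed strategies. Suppose now that the $(n\times m)$ payoff matrix $M(u)$ depends on a parameter $u$ in a compact set $\mathcal U$. For $a\in\mathbb R^n$, put

$$\Gamma(a)=\min_{x\in S^n}\max_{y\in S^m}\max_{u\in\mathcal U}x^T(M(u)y+a)-\max_{u\in\mathcal U}\max_{y\in S^m}\min_{x\in S^n}x^T(M(u)y+a),$$

where $S^n$ is the probability simplex in $\mathbb R^n$. The robust minimax equality $\Gamma(0)=0$ is a game-theoretic form of the principle "primal worst equals dual best" [3].

Building on Ky Fan's theorem [7], Jeyakumar, Li and Lee [10] proved that $\Gamma$ vanishes identically if and only if the game is *concave-like*:

$$\begin{gathered}(\forall\lambda\in[0,1])\ (\forall (y^1,u^1),(y^2,u^2)\in S^m\times\mathcal U)\ (\exists (y,u)\in S^m\times\mathcal U)\\ M(u)y\ge\lambda M(u^1)y^1+(1-\lambda)M(u^2)y^2.\end{gathered}\tag{1.1}$$

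They verified (1.1) for four classes of uncertainty. Their verifications rely on isotone dependence, on parameters confined to one column, or on the availability of perturbations whose columns are all equal. This leaves open which other classes satisfy (1.1), and whether (1.1) can be replaced by a simpler test.

We answer both questions for games of the form

$$M(u)=M_0+\sum_{k=1}^q u_kM_k\tag{1.2}$$

with $\mathcal U=[-1,1]^q$, where $M_0$ is arbitrary and each $M_k$ places a pattern from a given set $\mathcal P$ in some rows and columns. Call a pattern *coherent* if it has constant sign or equals $bc^T$ with $c\ge 0$. This notion combines the three mechanisms used in [10]. Call a pattern *twisted* if two of its columns span a plane containing no nonzero nonnegative vector. Theorem 3.1 shows the following.

- If all patterns in $\mathcal P$ are coherent, then (1.1) always holds.
- If some pattern is not coherent but none is twisted, then deciding (1.1) is $\Pi_2^p$-complete.
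- If some pattern is twisted, then deciding (1.1) is $\forall\exists\mathbb R$-complete.

Thus no further set of patterns gives a robust minimax theorem for all of its games. Unless the polynomial hierarchy collapses, none even gives a test in NP or coNP. The last two cases are also separated unconditionally, by the number of bits needed for a vector $a$ with $\Gamma(a)>0$ (Theorem 3.2). Section 4 gives lower bounds for other uncertainty sets and for a single parameter.

The closest earlier results concern the recognition of convexity. This is NP-hard for images of quadratic maps [12] and for quartic polynomials [1]. It is $\forall\mathbb R$-complete for quartic polynomials [4] and for sets given by quantifier-free formulas [13]. Some geometric properties defined with two quantifier blocks drop to the first level by convexity arguments [14]. Our results exclude such a drop for (1.1), barring a collapse. Boveroux, Carvalho, Lodi and Louveaux [5] proved NP-completeness for optimizing a linear program over one parameter in its constraint matrix, and identified tractable sign and support patterns. Their problem concerns one instance, whereas (1.1) concerns all perturbations. For robust Markov decision processes, the uncertainty sets that decouple for all data are characterized in [9]. The idea of classifying a problem by its permitted building blocks goes back to T. J. Schaefer [15]. We know of no published complexity classification of (1.1).

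## 2 The Concave-like Condition and a Covering Problem

In this section, we restate (1.1) geometrically and construct a covering problem on which the later reductions are based.

A *game* is a map (1.2) with rational matrices, together with a compact set $\mathcal U$. Inequalities between vectors or matrices are entrywise. We write $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, $\operatorname{co}$ for the convex hull, and $\langle a\rangle$ for the binary encoding length of $a$. *Generators* of a polytope are finitely many points whose convex hull it is. For a game, put

$$K=\{M(u)y: u\in\mathcal U,\ y\in S^m\},\qquad D=K-\mathbb R^n_+ .$$

All reductions are polynomial-time many-one reductions. The class $\forall\exists\mathbb R$ consists of the problems reducible to the truth of sentences $\forall s\,\exists t\,\varphi(s,t)$, where $s,t$ are real vectors and $\varphi$ is a Boolean combination of polynomial inequalities. The classes $\forall\mathbb R$ and $\exists\mathbb R$ are defined in the same way with one block. Boolean variables give the class $\Pi_2^p$. By a theorem of Sontag [18], the truth of real $\forall\exists$ sentences whose inequalities are linear with rational coefficients can be decided in $\Pi_2^p$.

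The equivalences in the first lemma are from [10].

**Lemma 2.1.** *For every game,*

$$\Gamma(a)=\max_{z\in\operatorname{co}K}\min_i(z_i+a_i)-\max_{z\in D}\min_i(z_i+a_i).\tag{2.1}$$

*In particular, $\Gamma$ depends only on $D$, and $\Gamma(-z)>0$ for $z\in\operatorname{co}K\setminus D$. Condition (1.1), the inclusion $\operatorname{co}K\subseteq D$ and the identity $\Gamma\equiv0$ are equivalent.*

*Proof.* Formula (2.1) follows from the bilinear minimax theorem on $S^n\times\operatorname{co}K$. Its first maximum is unchanged if $\operatorname{co}K$ is replaced by $\operatorname{co}D$. For $z\in\operatorname{co}K\setminus D$ and $a=-z$, the first maximum is nonnegative and the second is negative. Finally, (1.1) says that segments between points of $K$ lie in $D$. This is equivalent to the convexity of $D$, and hence to $\operatorname{co}K\subseteq D$. □

**Lemma 2.2.** *Let a game fail (1.1), and let $\operatorname{co}K$ have rational generators of total encoding length $\ell$. Suppose that every point of $\operatorname{co}K\setminus D$ has a coordinate in $(0,\varepsilon)$ and lies within $l_\infty$-distance $\varepsilon$ of $D$. Then $0<\sup_a\Gamma(a)\le\varepsilon$. Moreover, every rational $a$ with $\Gamma(a)>0$ satisfies $(\ell+\langle a\rangle)^c\ge\log_2(1/\varepsilon)$, where $c$ is an absolute constant.*

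*Proof.* The first assertion follows from Lemma 2.1. The first maximum in (2.1) is a linear program, so it is attained at a rational point of length polynomial in $\ell+\langle a\rangle$. If $\Gamma(a)>0$, this point lies outside $D$. One of its coordinates then has a denominator greater than $1/\varepsilon$. □

A *system* consists of variables $\eta_1,\dots,\eta_\nu\in[0,1]$ and finitely many constraints of three kinds:

- rational non-strict linear inequalities;
- *product constraints* $\pm(\eta_i\eta_j-\eta_k)\ge0$;
- *conflicts* $\eta_i\eta_j=0$ with $i\ne j$.

The first $\alpha$ variables are its *inputs*. A vector $s\in[0,1]^\alpha$ is *extendable* if some solution has inputs $s$. The system is *total* if every such $s$ is extendable.

The next lemma is a normal form of known results. The bounding of quantifiers in its proof is standard (cf. [6, 13]).

**Lemma 2.3.** *Deciding totality is $\Pi_2^p$-hard for systems without product constraints, and $\forall\exists\mathbb R$-hard for systems without conflicts.*

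*Proof.* The truth of $\forall\exists$ Boolean formulas in conjunctive normal form is $\Pi_2^p$-complete [19]. Represent each Boolean variable and its negation by $\eta,\eta'$ with $\eta+\eta'=1$ and $\eta\eta'=0$. Require the literals of each clause to sum to at least $1$. For each universal variable $\eta$, add an input $s_i$ with $|s_i-\eta|\le1/2$. If the formula is true, every input extends after rounding. Conversely, a Boolean input fixes the universal variables. This proves the first assertion.

For the second, we use two published facts. Deciding

$$(\forall s\in\mathbb R^\alpha)\,(\exists t\in\mathbb R^{\alpha'})\quad f(s,t)>0\tag{2.2}$$

for integer polynomials of degree at most $9$ is $\forall\exists\mathbb R$-complete [13, Proposition 2.6]. Also, suppose that a subset of $\mathbb R$ is defined by a formula of length $\ell$, of bounded degree and with at most three quantifier blocks. Then its boundary points are roots of nonzero integer polynomials whose coefficients have $2^{\ell^{O(1)}}$ bits [2, Theorem 14.16]. If the set is nonempty and upward closed, it therefore contains $2^{2^k}$, where $k$ is a fixed polynomial in $\ell$.

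Apply this first to the set of $R$ such that (2.2) has a counterexample with $\|s\|_\infty\le R$. We may then restrict (2.2) to $\|s\|_\infty\le R_1=2^{2^{k_1}}$. By compactness, the restricted sentence is true if and only if some $R\ge1$ satisfies

$$(\forall s,\ \|s\|_\infty\le R_1)\,(\exists t,\ \|t\|_\infty\le R)\quad Rf(s,t)\ge1 .$$

Repeated squaring defines $R_1$ by a formula of polynomial length. A second application therefore lets us fix $R=R_2=2^{2^{k_2}}$, with $k_1,k_2$ polynomially bounded. Put $\varepsilon_i=1/R_i$. Then (2.2) is equivalent to

$$(\forall s\in[0,1]^\alpha)(\exists t\in[0,1]^{\alpha'})\quad(\varepsilon_1\varepsilon_2)^9\Big[f\Big(\frac{2s-\mathbf 1}{\varepsilon_1},\frac{2t-\mathbf 1}{\varepsilon_2}\Big)-\varepsilon_2\Big]\ge0 .$$

The left side is a polynomial of bounded degree in $s,t,\varepsilon_1,\varepsilon_2$. Generate $\varepsilon_1,\varepsilon_2$ from $1/2$ by squaring, and generate each monomial by successive products. All these quantities lie in $[0,1]$, each product equation is a pair of product constraints, and the displayed inequality becomes linear. □

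Given a graph $G$ on the columns of a matrix, call a probability vector $y$ *admissible* if $y_jy_{j'}=0$ for every edge $\{j,j'\}$.

**Proposition 2.1. (Covering)** *From a system with $\alpha$ inputs and $h$ product constraints, one can compute the following in polynomial time: a matrix $C(v)$ with $d$ rows that is affine in $v\in\mathbb R^h$; a graph $G$ on its columns, edgeless if there are no conflicts; and generators of polytopes $Q_1,\dots,Q_{2d}\subseteq Q=\{z\in\mathbb R^d:\|z\|_1\le R\}$. They have these properties.*

*(i) Each $v_l$ occurs in exactly two entries of $C(v)$, which lie in different rows and different columns. No row contains two parameters, and the first $\alpha$ rows contain none.*

*(ii) The columns of $C(v)$ lie in $Q$ whenever $\|v\|_\infty\le2h$. The union of the $Q_i$ contains the vertices of $Q$.*

*(iii) Let $V$ be compact with $[0,1]^h\subseteq V\subseteq[-2h,2h]^h$, and put*

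$$Z=\{C(v)y: v\in V,\ y\text{ admissible}\}\cup Q_1\cup\dots\cup Q_{2d}.$$

*Then $Z=Q$ if and only if the system is total. The first $\alpha$ coordinates of any point of $Q\setminus Z$ form a non-extendable vector in $[0,1]^\alpha$.*

*Proof.* Add a variable $\eta_0$ and linear inequalities expressing $\eta_0=1$ and $\eta_j\le1$. Replace the $l$th product constraint $\pm(\eta_i\eta_j-\eta_k)\ge0$ by

$$\pm(\eta_i-v_l\eta_0)\ge0,\qquad\pm(v_l\eta_j-\eta_k)\ge0 .\tag{2.3}$$

For $\eta\ge0$ and $\eta_0=1$, these inequalities imply the product constraint for any real $v_l$. Conversely, the product constraint implies them for $v_l=\eta_i$. Write all the inequalities as $f(v,\eta)\ge0$, with $f$ taking values in $\mathbb R^\beta$, and put $d=\alpha+\beta$.

Let the integer $c$ bound $\|f\|_\infty$ on the unit cube, and let $\Lambda=\nu+1+\beta(c+1)$. Consider the map

$$(\eta,\sigma)\mapsto(\eta_1,\dots,\eta_\alpha,\ f(v,\eta)-\sigma)$$

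on the simplex $\{(\eta,\sigma)\ge0:\sum_j\eta_j+\sum_i\sigma_i\le\Lambda\}$. It is affine for fixed $v$. Let the columns of $C(v)$ be its values at the vertices. Then $C(v)y$ is its value at the point with barycentric coordinates $y$, and the column of $\eta_j$ has weight $\eta_j/\Lambda$. Join two columns in $G$ when their variables are in conflict. Property (i) follows from (2.3).

If $s$ is extendable and $r\in[-1,0]^\beta$, choose a solution, the values $v_l=\eta_i$, and $\sigma=f(v,\eta)-r$. This gives $(s,r)=C(v)y$ with $v\in[0,1]^h$ and $y$ admissible. Conversely, if $(s,0)=C(v)y$ with $y$ admissible, then $f(v,\eta)=\sigma\ge0$, so $s$ is extendable.

Let $B=[0,1]^\alpha\times[-1,0]^\beta$. Choose an integer $R>d$ of polynomial length that satisfies the first part of (ii). Intersect $Q$ with the closed outer halfspace of each facet of $B$ to obtain $Q_1,\dots,Q_{2d}$. Each $Q_i$ is generated by $O(d^2)$ points: vertices of $Q$, and points where segments between vertices cross the hyperplane. The union of the $Q_i$ is $Q\setminus\operatorname{int}B$, which contains the vertices of $Q$.

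The first set in the definition of $Z$ is closed. So $Z=Q$ if and only if that set contains $B$. Both assertions of (iii) now follow from the two implications about extendability proved above. □

## 3 Classes of Uncertainty Patterns

In this section, $\mathcal U=[-1,1]^q$, and we classify (1.1) according to the patterns through which the parameters act.

A *pattern* is a rational matrix. A *copy* of it is obtained by inserting zero rows and columns and then permuting rows and columns. For a set $\mathcal P$ of patterns, a *$\mathcal P$-game* is a game in which each of $M_1,\dots,M_q$ is a rational multiple of a copy of a member of $\mathcal P$. The matrix $M_0$ and the numbers $n,m,q$ are unrestricted. If $\mathcal P$ is infinite, the input is promised to be a $\mathcal P$-game.

**Definition 3.1.** A pattern $P$ with $r$ rows is *coherent* if $P\ge0$, or $P\le0$, or $P=bc^T$ with $c\ge0$. It is *twisted* if it has two linearly independent columns whose span meets $\mathbb R^r_+$ only at $0$.

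Both properties are invariant under copying and under multiplication by a nonzero scalar. The two columns in the definition of a twisted pattern each have entries of both signs. Hence no twisted pattern is coherent.

**Theorem 3.1. (Trichotomy)** *Let $\mathcal P$ be a set of patterns.*

*(i) If every member of $\mathcal P$ is coherent, then every $\mathcal P$-game is concave-like.*

*(ii) If some member is not coherent and no member is twisted, then deciding whether a $\mathcal P$-game is concave-like is $\Pi_2^p$-complete.*

*(iii) If some member is twisted, then this problem is $\forall\exists\mathbb R$-complete.*

*In (ii) and (iii), hardness holds even if $M_1,\dots,M_q$ are unscaled copies of one pattern and occupy pairwise disjoint sets of rows.*

The proof is completed in Section 3.3. We first illustrate how a pattern that is not coherent causes a gap.

**Example 3.1.** Take the pattern $(1\ \ {-1})$ and

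$$M(u)=\begin{pmatrix}1&0\\-1&0\\u&-u\end{pmatrix},\qquad a=\big(-\tfrac12,\tfrac12,-1\big)^T .$$

The set $D$ consists of the points below $(y_1,-y_1,|2y_1-1|)$ for some $y_1\in[0,1]$. The first maximum in (2.1) is $0$, and the second is $\max_{0\le t\le1/2}\min\{-t,2t-1\}=-1/3$. So $\Gamma(a)=1/3$. The last row penalizes any mixing of the two columns.

### 3.1 Patterns That Are Not Twisted

Although $K$ may be curved, in this case a piecewise linear part of it decides (1.1). Call a point $z\in\operatorname{co}K$ *maximal* if no other point $z'\in\operatorname{co}K$ satisfies $z'\ge z$.

**Proposition 3.1.** *For games in which none of $M_1,\dots,M_q$ is twisted, deciding (1.1) is in $\Pi_2^p$. If such a game fails (1.1), then $\Gamma(a)>0$ for some rational $a$ whose length is polynomial in that of the game.*

*Proof.* First observe that

$$\operatorname{co}K=\Big\{M_0y+\sum_kM_kw^k:\ y\in S^m,\ -y\le w^k\le y\Big\}.\tag{3.1}$$

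Indeed, the right side is convex and contains $K$. Each of its points has the form $\sum_jy_jM(u^j)e_j$ with $u^j\in\mathcal U$.

Let $K'$ be the set of points $M_0y+\sum_k\pi_k$ with $y\in S^m$ such that, for each $k$, one of the following holds:

1. $\pi_k=M_ky$ or $\pi_k=-M_ky$.
2. For some nonzero column $b$ of $M_k$, the vector $y$ is supported on the indices $j$ for which $M_ke_j$ is a multiple $c_jb$, and $\pi_k=\tau b$ with $|\tau|\le|\sum_jc_jy_j|$.

Then $K'\subseteq K$, and $K'$ is defined by an existential linear formula of polynomial length.

We claim that every maximal point $z$ that belongs to $K$ belongs to $K'$. Write $z=M(u)y$ and $\pi_k=u_kM_ky$. If $|u_k|=1$, alternative 1 holds. If $|u_k|<1$, then for all sufficiently small $\epsilon_1,\dots,\epsilon_m$ of either sign,

$$z+\sum_j\epsilon_jy_jM_ke_j=\sum_jy_jM(u+\epsilon_je_k)e_j\in\operatorname{co}K .$$

By maximality, the span of $\{M_ke_j:y_j>0\}$ contains no nonzero nonnegative vector. Since $M_k$ is not twisted, this span has dimension $0$ or $1$. These cases give alternatives 1 and 2, respectively, and the claim follows.

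Every point of $\operatorname{co}K$ lies below a maximal point, and a maximal point in $D$ lies in $K$. Hence (1.1) is equivalent to $\operatorname{co}K\subseteq K'-\mathbb R^n_+$. By (3.1), this is a linear $\forall\exists$ sentence of polynomial length, and Sontag's theorem applies.

Now suppose that (1.1) fails. Then some maximal point $z$ lies outside $K'$. The smallest face $F$ of $\operatorname{co}K$ containing $z$ consists of maximal points, because $z$ lies in its relative interior. The set $K'$ is a finite union of polytopes, each a projection of a polytope with a description of polynomial length. Vertex and facet encoding lengths are polynomially related [16, Theorem 10.2]. So these polytopes and $F$ are defined by inequalities that individually have polynomial length.

For each polytope of $K'$, select an inequality violated by $z$. Intersect $F$ with the reversed non-strict inequalities. The resulting polytope $F'$ has vertices of polynomial length. Let $z^*$ be the barycenter of a maximal affinely independent set of these vertices. It has polynomial length and lies in the relative interior of $F'$. Each reversed inequality is strict at $z\in F'$, and therefore also at $z^*$. Thus $z^*$ is maximal and lies outside $K'$. By the claim it lies outside $D$, so $\Gamma(-z^*)>0$. □

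### 3.2 Patterns That Are Not Coherent

We now realize the covering problem using copies of one given pattern.

**Lemma 3.1.** *If $P$ is not coherent, then there are columns $p,p'$ of $P$ and a vector $x\ge0$ such that $x^Tp>0>x^Tp'$.*

*Proof.* Suppose that no such triple exists. If no column has entries of both signs, testing $x=\mathbf 1$ shows that $P\ge0$ or $P\le0$.

Otherwise let $b$ be a column with entries of both signs. The strictly positive vectors in $b^\perp$ form a nonempty relatively open subset of $b^\perp$. If such a vector $x$ had $x^Tp\ne0$ for a column $p$, a small move of $x$ along $b$ or $-b$ would give $x^Tb$ and $x^Tp$ opposite signs. So every column is a multiple of $b$. Testing any $x\ge0$ with $x^Tb>0$ shows that the multiples are nonnegative. In both cases $P$ is coherent. □

**Proposition 3.2. (Realization)** *Fix a pattern $P$ that is not coherent. Consider a system, and assume that it has no product constraints unless $P$ is twisted. One can compute in polynomial time a $\{P\}$-game that is concave-like if and only if the system is total. Its parameters act through unscaled copies of $P$ in pairwise disjoint sets of rows.*

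*Proof.* Let $P$ have $r$ rows, and apply Proposition 2.1 with $V=[-1,1]^h$. Form $N(v)$ by placing $C(v)$ and the generator lists of $Q_1,\dots,Q_{2d}$ side by side. Enlarge $G$ by joining any two columns from different ones of these $2d+1$ blocks. Then

$$Z=\{N(v)y:v\in V,\ y\text{ admissible}\},\qquad\operatorname{co}Z=Q .$$

*Step 1: the parameters $v_l$.* We define a linear map $J$ on $\mathbb R^d$ block by block. If $h>0$, let $b,b'$ be columns of $P$ showing that it is twisted. Suppose that $v_l$ occurs in rows $i,i'$ of $N(v)$, with coefficients $\kappa,\kappa'$. Give $Jz$ the block

$$\frac{z_i}{\kappa}\,b+\frac{z_{i'}}{\kappa'}\,b'\in\mathbb R^r .$$

For every row $i$ containing no parameter, give $Jz$ the block $(z_i,-z_i)$. A block of either kind is nonnegative only if the coordinates of $z$ that define it vanish. Hence

$$Jz\le Jz'\ \Longrightarrow\ z=z' .\tag{3.2}$$

By Proposition 2.1(i), the coefficient of $v_l$ in $JN(v)$ is supported on its own block of rows. There it equals $b$ in one column, $b'$ in another, and zero elsewhere.

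*Step 2: the graph.* Take $p,p',x$ from Lemma 3.1, and number the edges of $G$ by $t=1,\dots,E$. For the edge $t=\{j,j'\}$, introduce a parameter $w_t\in[-1,1]$ and $r$ new rows below $JN(v)$. These rows contain $(w_t-1)p$ in column $j$, $(w_t+1)p'$ in column $j'$, and zero elsewhere.

Let $p_t,p_t'\in\mathbb R^{rE}$ denote $p,p'$ placed in the $t$th new block, and put

$$\Omega=\{-2Ep_t,\ 2Ep'_t:\ t=1,\dots,E\},\qquad W=\operatorname{co}(\{0\}\cup\Omega).$$

Append the constant columns $(Jz,\omega)$ for all vertices $z$ of $Q$ and all $\omega\in\Omega$. Call the resulting matrix $M(v,w)$. We claim that

$$JZ\times W\subseteq K\subseteq JQ\times W,\qquad\text{and}\qquad (Jz,0)\in D\ \Longrightarrow\ z\in Z .\tag{3.3}$$

The lower part of an original column is a sum of at most $E$ terms, each of the form $\lambda\omega$ with $\omega\in\Omega$ and $0\le\lambda\le1/E$. It therefore lies in $W$, which proves the second inclusion.

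For the first inclusion, let $z=N(v)y$ with $y$ admissible. For the edge $t=\{j,j'\}$, choose $w_t=1$ if $y_{j'}=0$, and $w_t=-1$ otherwise. This gives $(Jz,0)\in K$. The appended columns generate $JQ\times\operatorname{co}\Omega$ at every parameter value. Mixing with them gives $\{Jz\}\times W\subseteq K$.

Finally, suppose that $(Jz,0)\le M(v,w)y$. Multiply each of the $E$ new blocks by $x^T$ and add. The result is nonnegative, while every term in it is nonpositive. So $y$ vanishes on the appended columns, and

$$(1-w_t)y_j=(1+w_t)y_{j'}=0$$

for every edge $t=\{j,j'\}$. Thus $y$ is admissible, and (3.2) gives $z=N(v)y\in Z$. This proves (3.3).

Since $\operatorname{co}Z=Q$, we obtain $\operatorname{co}K=JQ\times W$. By (3.3) and Lemma 2.1, the game is concave-like exactly when $Z=Q$, that is, when the system is total.

*Step 3: completing the copies.* So far each parameter acts through two columns of $P$. For each parameter and each remaining column of $P$, append a new column in which the parameter acts through that column of $P$, in its own block of rows. Choose the nominal entries so negative that, for all parameter values, the new column lies below a fixed constant column from Step 2. Weight on a new column can be moved to that constant column without decreasing any payoff. Hence $D$ is unchanged, and so is $\Gamma$. The result is the required $\{P\}$-game. □

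### 3.3 The Classification and Its Consequences

*Proof of Theorem 3.1.* (i) If $M_k\ge0$ or $M_k\le0$, fixing $u_k=1$ or $u_k=-1$, respectively, leaves $D$ unchanged. Absorb these terms into $M_0$. Each remaining matrix is $b_kc_k^T$ with $c_k\ge0$. Then

$$K=\Big\{M_0y+\sum_k\tau_kb_k:\ y\in S^m,\ |\tau_k|\le c_k^Ty\Big\}$$

is convex, and Lemma 2.1 applies.

(ii) Membership is Proposition 3.1. Hardness follows from Lemma 2.3 and Proposition 3.2.

(iii) Condition (1.1) is itself a $\forall\exists$ sentence of polynomial length. Hardness again follows from Lemma 2.3 and Proposition 3.2. □

**Corollary 3.1. (Sharp Thresholds)** *Let $\mathcal U=[-1,1]^q$, and impose the same upper bound on one of the following quantities for all of $M_1,\dots,M_q$. The table gives the status of (1.1) for each positive value of the bound.*

| Quantity bounded | Always holds | $\Pi_2^p$-complete | $\forall\exists\mathbb R$-complete |
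|---|---|---|---|
| Nonzero entries | 1 | 2 or 3 | 4 or more |
| Nonzero columns | 1 | none | 2 or more |
| Nonzero rows | none | 1 or 2 | 3 or more |
| Rank | none | 1 | 2 or more |

*Proof.* A pattern with at most one nonzero column is coherent. A twisted pattern has rank at least two and at least four nonzero entries. It also has at least three nonzero rows, since a coordinate plane contains a unit vector. The lower bounds follow from the patterns

$$\begin{pmatrix}1&-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\-1&1\\0&-1\end{pmatrix}.$$

The first is not coherent. The second is twisted, because its columns are independent and orthogonal to $\mathbf 1$. □

**Remark 3.1.** A perturbation $a$ can be absorbed by replacing $M_0$ with $M_0+a\mathbf 1^T$. Apply Proposition 3.2 to a system without product constraints that is not total. Together with Theorem 3.1(i), this shows that the unperturbed equality $\Gamma(0)=0$ holds for all $\mathcal P$-games if and only if all members of $\mathcal P$ are coherent.

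The next result distinguishes cases (ii) and (iii) without any complexity assumption.

**Theorem 3.2. (Size of Witnesses)** *(i) If no member of $\mathcal P$ is twisted, then every $\mathcal P$-game that fails (1.1) has a rational $a$ of polynomial length with $\Gamma(a)>0$.*

*(ii) If $P$ is twisted, then for every $k\ge1$ there is a $\{P\}$-game of length polynomial in $k$ such that*

$$0<\sup_a\Gamma(a)\le2^{-2^k},$$

*and every rational $a$ with $\Gamma(a)>0$ has $\langle a\rangle\ge2^{\Omega(k)}$.*

*Proof.* Part (i) is contained in Proposition 3.1. For (ii), consider the system with one input $s$ and the constraints

$$\varepsilon_0=\tfrac12,\qquad\varepsilon_i=\varepsilon_{i-1}^2\ \ (1\le i\le k),\qquad ss'=0,\qquad s+s'\ge\varepsilon_k .$$

Its non-extendable inputs form the interval $(0,2^{-2^k})$. The game of Proposition 3.2 therefore fails (1.1). Since Step 3 preserves $\Gamma$, we may examine the game obtained after Step 2.

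By (3.3), a point $(Jz,\omega)\in\operatorname{co}K\setminus D$ has $z\in Q\setminus Z$. Proposition 2.1(iii) gives $0<z_1<2^{-2^k}$, and shows that replacing $z_1$ by $0$ produces a point of $Z$. The coordinate $z_1$ enters $Jz$ only through the block $(z_1,-z_1)$. Hence Lemma 2.2 applies with $\varepsilon=2^{-2^k}$ and $\operatorname{co}K=JQ\times W$. □

## 4 Other Uncertainty Sets

In this section, the matrices $M_k$ are unrestricted. Proposition 3.2 used one independent parameter for each pair of columns to be kept apart. We now show that a single parameter can keep arbitrarily many blocks of columns apart.

**Proposition 4.1. (Switching)** *Let $\mathcal U\subseteq[-1,1]^q$ be compact and contain the segment $[-e_1,e_1]$. Let $Q\subset\mathbb R^d$ be a polytope given by rational generators. Let $N_1(u),\dots,N_L(u)$ be rational affine matrices whose columns lie in $Q$ for $u\in[-1,1]^q$. Put $\delta=1/(10L)$, $\theta_l=5l\delta$ and*

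$$Z(\rho)=\bigcup_{l=1}^L\{N_l(u)y:\ u\in\mathcal U,\ |u_1-\theta_l|\le\rho,\ y\text{ a probability vector}\}.$$

*One can compute in polynomial time, without reference to $\mathcal U$, an affine matrix $M(u)$ with $2d+5$ rows and the following properties.*

*(i) Every point of $\operatorname{co}K$ has the form $(\pi,z,-\pi,-z,\gamma)$ with $\pi\in[-2,2]^2$, $z\in Q$ and $\gamma\le0$. Every point of this form with $z\in Z(\delta)$ lies in $D$. In particular, the game is concave-like if $Z(\delta)=Q$.*

*(ii) If the game is concave-like, then $Z(2\delta)=Q$.*

*Proof.* Write points of the plane as $(\xi,\zeta)$. Put $\Pi=[-2,2]^2$, $T_\pm=\{(\xi,\zeta)\in\Pi:\zeta\le\pm\xi\}$ and $\varepsilon=\delta/3$. The intervals $I_l=[\theta_l-2\delta,\theta_l+2\delta]$ are disjoint subsets of $(0,1)$. For $t\in[-1,1]$, define segments in $\Pi$ by

$$E_0(t)=\operatorname{co}\{\varepsilon(t,1),\,2(t,1)\},\qquad E_l(t)=\operatorname{co}\{(t-\theta_l\pm2\delta)(1,-\theta_l)\}\quad(1\le l\le L).$$

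We need three facts.

(a) *For $0\le l\le L$, we have $E_l(1)\subseteq T_+$ and $E_l(-1)\subseteq T_-$.* This is checked at the endpoints, using $I_l\subset(0,1)$.

(b) *If $|t-\theta_l|\le\delta$, then $\operatorname{co}(E_0(t)\cup E_l(t))$ contains all points with $|\xi|\le\zeta\le\varepsilon$.* Such a point equals $\mu(t,1)+\lambda(1,-\theta_l)$, where

$$\mu=\frac{\zeta+\theta_l\xi}{1+\theta_lt}\in[0,2\varepsilon],\qquad\lambda=\frac{\xi-t\zeta}{1+\theta_lt}\in[-2\varepsilon,2\varepsilon].$$

Since $\mu/2+|\lambda|/\delta\le\varepsilon+2/3\le1$, it lies in the triangle with vertices $2(t,1)\in E_0(t)$ and $\pm\delta(1,-\theta_l)\in E_l(t)$.

(c) *For each $t$, some linear functional is positive on $E_0(t)$, positive on $E_l(t)$ when $t\notin I_l$, and zero on $E_l(t)$ when $t\in I_l$.* Take $\zeta+\theta\xi$, where $\theta=\theta_k$ if $t\in I_k$, and $\theta=t$ if $t$ lies in none of the intervals. It is positive on $E_0(t)$ because $\theta t\ge0$. At the endpoints of $E_l(t)$, its values are $(t-\theta_l\pm2\delta)(\theta-\theta_l)$. These vanish if $t\in I_l$. Otherwise $t$ and $\theta$ lie on the same side of $I_l$, and the values are positive.

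Build a matrix $N(u)$ from $L+3$ blocks of columns, whose convex hulls are

$$E_0(u_1)\times Q,\qquad E_l(u_1)\times\operatorname{co}\{\text{columns of }N_l(u)\}\ \ (1\le l\le L),\qquad T_+\times Q,\qquad T_-\times Q .$$

Each block lists all pairs of generators of its two factors, so $N$ is affine in $u$. Let the row $g(u)\le0$ equal $0$ on blocks $0,\dots,L$ and $-1\pm u_1$ on the block of $T_\pm$. Stack $N(u)$, $-N(u)$ and $g(u)$ to form $M(u)$.

(i) The form of the points of $\operatorname{co}K$ is clear. Let $z\in Z(\delta)$ be attained with index $l$ at the parameter $\bar u$, and let $\pi=(\xi,\zeta)\in\Pi$. It suffices to write $(\pi,z)=N(u)y$ with $g(u)y=0$. If $\pi\in T_\pm$, use $u=\pm e_1$ and the block of $T_\pm$. Otherwise $\zeta>|\xi|$. If $\zeta\ge\varepsilon$, use $u=(\xi/\zeta)e_1$ and block $0$. If $\zeta<\varepsilon$, use $u=\bar u$ and blocks $0$ and $l$, as (b) permits.

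(ii) Fix $z\in Q$, and let $\pi=(0,\zeta)$ with $0<\zeta\le2$. Since $\operatorname{co}(T_+\cup T_-)=\Pi$, the point $(\pi,z,-\pi,-z,0)$ lies in $\operatorname{co}K$, and hence in $D$. Thus $(\pi,z)=N(u)y$ with $g(u)y=0$. If $y$ had weight on the block of $T_\pm$, then $u_1=\pm1$ and $y$ would vanish on the block of $T_\mp$. Fact (a) would then give $\pi\in T_\pm$, which is false. So $y$ is supported on blocks $0,\dots,L$.

Let $\zeta\downarrow0$. By compactness, $(0,0,z)=N(u)y$ for some $u\in\mathcal U$ and some $y$ supported on these blocks. By (c), $u_1$ lies in some $I_l$ and $y$ is supported on block $l$. Hence $z\in Z(2\delta)$. □

### 4.1 Ellipsoidal and Scenario Uncertainty

**Theorem 4.1. (General Parameter Sets)** *For each $q$, let $\mathcal U_q$ be a compact set with*

$$\operatorname{co}\{-e_1,e_1,e_2,\dots,e_q\}\subseteq\mathcal U_q\subseteq[-1,1]^q .$$

*Deciding (1.1) for games with $\mathcal U=\mathcal U_q$, where $q$ is part of the input, is $\forall\exists\mathbb R$-hard. It is $\forall\exists\mathbb R$-complete for the Euclidean unit ball, the $l_1$ unit ball and the simplex on the left.*

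*Proof.* Take a system without conflicts and with $h\ge1$ product constraints, and apply Proposition 2.1. Put $q=h+1$ and $N_1(u)=C(2hu_2,\dots,2hu_{h+1})$. Let $N_2,\dots,N_{2d+1}$ list the generators of $Q_1,\dots,Q_{2d}$.

For $v\in[0,1]^h$, the vector $(\theta_1,v/(2h))$ is nonnegative and its coordinates sum to at most $1$. So it lies in $\mathcal U_q$. Both $Z(\delta)$ and $Z(2\delta)$ therefore have the form in Proposition 2.1(iii), and each equals $Q$ exactly when the system is total. Hardness follows from Proposition 4.1 and Lemma 2.3. For the three named sets, (1.1) is a $\forall\exists$ sentence of polynomial length. □

### 4.2 One Uncertain Parameter

We finish with games $M_0+uM_1$, the form used in [10, Example 2.1]. Let $F_1=F_2=1,F_3,\dots$ be the Fibonacci numbers.

**Theorem 4.2. (One Parameter)** *Let $q=1$ and $\mathcal U=[-1,1]$.*

*(i) Deciding (1.1) is $\forall\mathbb R$-hard.*

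*(ii) For every $d\ge3$, there is a game with $2d+5$ rows and length polynomial in $d$ such that $0<\sup_a\Gamma(a)\le2^{-F_d}$, and every rational $a$ with $\Gamma(a)>0$ has $\langle a\rangle\ge2^{\Omega(d)}$.*

*Proof.* Let $O\subseteq(0,1)^d$ be defined by $L$ strict inequalities, including $0<z_i<1$. Assume that each is either a nonconstant rational linear inequality or has the form $\pm(z_iz_j-z_k)>0$ with $i,j,k$ distinct. We construct a game that is concave-like if and only if $O$ is empty.

If the $l$th inequality is nonlinear, put $v=(u-\theta_l)/\delta$ and consider the map $\eta\mapsto z$ given by

$$z_i=v,\qquad z_k=v\eta_j\pm\eta_k,\qquad z_r=\eta_r\quad(r\ne i,k)$$

on the simplex $\{\eta\in\mathbb R^d_+:\mathbf 1^T\eta\le d\}$. Let $N_l(u)$ list its values at the vertices. For every $u$, all values of this map violate the $l$th inequality. Conversely, each point of $[0,1]^d$ that violates it is attained with $|u-\theta_l|\le\delta$.

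Choose $Q=\{z:\|z\|_1\le R\}$ large enough to contain $[0,1]^d$, all these columns for $|u|\le1$, and a point violating each linear inequality. If the $l$th inequality is linear, let $N_l$ list generators of the part of $Q$ that violates it. Then

$$Z(\delta)=Z(2\delta)=Q\setminus O,$$

and Proposition 4.1 gives the required game.

(i) It is $\exists\mathbb R$-complete to decide whether there are points in the plane with prescribed nonzero orientations of all triples [11, 17]. After scaling and translation, the points lie in $(0,1)^2$. Each orientation condition says that a signed sum of products of two distinct variables is positive. Replace each product carrying a plus sign by a new variable in $(0,1)$ that is required to be smaller than it. Replace each product carrying a minus sign by one required to be larger. Since the inequalities are strict, solvability is preserved. This gives a set $O$ of the above form and proves (i).

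(ii) Define $O\subseteq(0,1)^d$ by $z_1,z_2<1/2$ and $z_k<z_{k-1}z_{k-2}$ for $3\le k\le d$. It is nonempty, and its points satisfy $0<z_d<2^{-F_d}$. By Proposition 4.1(i), every point of $\operatorname{co}K\setminus D$ has $z\in O$, and replacing $z_d$ by $0$ moves it into $D$. The columns of $M(1)$ and $M(-1)$ generate $\operatorname{co}K$. The conclusion follows from Lemma 2.2. □

**Remark 4.1.** The use of iterated multiplication to force exponential precision is familiar from order types [8]. Theorem 4.2 shows that a single uncertain scalar can enforce all the multiplications. It does not determine the exact complexity of the one-parameter problem, which is $\forall\mathbb R$-hard and belongs to $\forall\exists\mathbb R$.
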